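# Polynomial Coding Gains for Data Prefetching on Tree Road Networks With Large Roadside Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Route-based prefetching for vehicular cloud systems stores plain copies of data chunks at roadside access points (APs). We ask how far the best such placement can be improved when the same storage may hold functions of several chunks. On a tree road network with $w$ APs, the worst-case ratio between the coded and uncoded numbers of served requests is at least $\Omega(w^{0.415})$ and at most $31\sqrt w+1$. The lower bound uses a binary linear code and only two APs per route. It needs storage of $w^{O(\log\log w)}$ chunks per AP to reach the exponent $\log_2(4/3)$, and polynomial storage for any smaller exponent. Published simultaneous-message protocols yield an exponent of about $0.27$. The upper bound holds for all zero-error codes, storage sizes, route lengths, and success rates of independent links. On a street grid with large storage, three APs per route already allow a gain of $\Omega(w^{0.535})$, which exceeds the limit for trees. The exact exponent for trees remains open.**

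***Index Terms*—Coding gain, data dissemination, multiplicity codes, roadside access point (AP), vehicular cloud system.**

## I. Introduction

A vehicular cloud system delivers data to moving vehicles through roadside APs. An AP has limited storage, and its contact with a passing vehicle may fail. Because navigation systems reveal routes in advance, the data center can load each AP before the vehicles arrive. Kim, Lim, and Krishnamachari [1] formulated this task as the choice of a binary matrix that assigns chunks to APs. They measured a greedy algorithm and an online learning algorithm against the best such matrix.

Better optimization can improve on known algorithms for this problem by only a constant factor [2], [3]. We examine the benchmark itself. For illustration, consider a highway with three ramps, each having an AP that holds one chunk. If the APs store $W_1$, $W_2$, and $W_1\oplus W_2$, a vehicle that enters at one ramp and leaves at another obtains both chunks. No placement of plain copies does this for every pair of ramps. The question is how large the advantage can become on a network with $w$ APs.

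In this paper, we give a construction and a converse. The construction has gain $\Omega(w^{\log_2(4/3)})$ on a highway with APs at its ramps, provided that the APs have large storage. It uses the same storage and wired-link budget as the uncoded placement, and an AP transmits only one chunk-sized packet per request. The converse shows that no code gains more than $O(\sqrt w)$ on any tree, however long the routes are. The construction also lowers the cost of the generalized addressing problem of communication complexity from $O(n^{0.73})$ to $O(n^{0.585})$ per bit, when the $n$ table entries are long.

Section II reviews earlier work, and Section III defines the model. Section IV presents the code and the upper bound. Section V evaluates the construction at finite sizes, and Section VI concludes. The appendices prove the inequality on which the upper bound rests.

## II. Related Work

Earlier work falls into two groups: placement algorithms, and codes that can be decoded from a few storage nodes.

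In [2], Shanmugam *et al.* studied placement in wireless helpers, both without coding and with coding inside each file. The uncoded problem maximizes a monotone submodular function under a matroid constraint, so the algorithm in [3] attains a fraction $1-1/e$ of its optimum. These guarantees do not compare against codes that mix different files.

Codes that give each symbol many disjoint recovery sets were studied in [4] and [5]. The sets in their high-rate constructions need not be paths in a tree. Recovery from two nodes corresponds to two-query locally decodable codes. With one-bit nodes, the simplex code gives a gain of order $\log w$, and such codes must have exponential length [6].

Larger nodes allow a polynomial gain. This follows from protocols for the generalized addressing function, which was studied in [7] and [8]. The best protocol known to us sends $O(n^{0.73})$ bits for a table of $n$ bits [7], [9]. As Section IV-C explains, it gives a gain of $\Omega(w^{0.27})$. The two-server retrieval scheme in [10] has much shorter answers, but its superpolynomially many possible queries would each need an AP.

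We use ideas from the following sources.

- In [11], Woodruff and Yekhanin recovered a value of a polynomial from derivatives at points on a line. Multiplicity codes [12] store all low-order derivatives, and [13] propagates high-order vanishing along lines. Our code places the data in derivatives of one order and stores derivatives of a proportionally higher order. A single line then recovers every chunk attached to a point. Taking both orders large gives the new exponent.
- In [14], Katz and Trevisan bounded locally decodable codes by sampling nodes independently. Our bound for short routes is a weighted form of their argument.
- Independent sampling rarely captures a long route. For trees, we replace it by percolation from a centroid, analyzed by the second-moment method as in [15].

## III. System Model

There are $u$ chunks and $w$ APs. Since the objective of [1] is a sum over vehicle–chunk pairs, we treat each such pair as one request. Request $i$ asks for chunk $j(i)$, and $S_i$ is the set of APs on its route. We assume the following.

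- The chunks $W_1,\dots,W_u$ are arbitrary elements of a finite alphabet $\Sigma$ with $|\Sigma|\ge2$.
- A *coded placement* $C$ stores $C_k=\phi_k(W_1,\dots,W_u)\in\Sigma^b$ at AP $k$. The functions $\phi_k$ are arbitrary.
- The set $T$ of APs whose links succeed contains AP $k$ independently with probability $\theta_k$.
- Request $i$ is served if $S_i\cap T$ *determines* chunk $j(i)$. This means that $W_{j(i)}$ is a function of $(C_k)_{k\in S_i\cap T}$.

Let $g(C)$ be the expected number of served requests. An *uncoded placement* is a binary matrix $X=(x_{k,j})$ with at most $b$ ones in each row. Its value is the objective of [1]:

$$
g(X)=\sum_i\Big(1-\prod_{k\in S_i}(1-\theta_kx_{k,j(i)})\Big). \tag{1}
$$

The *coding gain* of an instance with a nonzero uncoded optimum is

$$
G=\frac{\max_C g(C)}{\max_X g(X)}. \tag{2}
$$

In a *tree instance*, the APs occupy distinct vertices of a tree, and each $S_i$ is the set of APs on a simple path. Vertices without an AP are allowed. A highway with its ramps is an example.

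## IV. Proposed Coded Prefetching Scheme and Its Limit

### A. Coded Prefetching for Short Routes

Let $d$ be a prime power. It will be both the field size and the number of APs on a route. The case $d=2$ gives the result for trees. For integers $m,r\ge1$, define

$$
\alpha=2-\frac1d,\qquad D=d(r-1)+(d-1)m,\qquad s=\Big\lfloor \alpha(r-1)+\Big(1-\frac1d\Big)m\Big\rfloor+1 .
$$

These values satisfy

$$
r\le s\le\alpha r+m,\qquad ds>D+(d-1)(r-1). \tag{3}
$$

Chunks are indexed by pairs $(z,\mu)$. Here $z\in\mathbb F_d^m$, and $\mu\in\mathbb Z_{\ge0}^m$ has coordinate sum $|\mu|<r$. We set

$$
L=\binom{r+m-1}{m},\qquad u=d^mL,\qquad b=\binom{s+m-1}{m}. \tag{4}
$$

We describe the code for $\Sigma=\mathbb F_d$. Longer chunks are encoded symbol by symbol. The first step packs the library into one polynomial by Hermite interpolation.

*Proposition 1:* There is a polynomial $f\in\mathbb F_d[x_1,\dots,x_m]$ of degree at most $D$, depending linearly on the chunks, with the following property. For every $z\in\mathbb F_d^m$ and $|\mu|<r$, the coefficient of $\xi^\mu$ in $f(z+\xi)$ is $W_{z,\mu}$.

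*Proof:* Let $I_z$ be the ideal of polynomials vanishing at $z$. The conditions prescribe $f$ modulo each $I_z^r$. These ideals are pairwise comaximal, so the Chinese remainder theorem gives a solution of some degree. Expand it in the products

$$
\prod_{l=1}^m x_l^{\epsilon_l}(x_l^d-x_l)^{n_l},\qquad 0\le\epsilon_l<d,\quad n_l\ge0 .
$$

These form a basis, because in each variable there is exactly one monic factor of each degree. A product with $\sum_l n_l\ge r$ belongs to every $I_z^r$ and can be deleted. The remaining products have degree at most $D$.

Thus, the linear map from polynomials of degree at most $D$ to the prescribed coefficients is onto. We fix a linear right inverse. ∎

Let $F=x_0^Df(x_1/x_0,\dots,x_m/x_0)$, which is homogeneous of degree $D$. For a nonzero vector $a\in\mathbb F_d^{m+1}$, let $\operatorname{ord}_aF$ be the least degree of a monomial in $F(a+\xi)$, with $\operatorname{ord}_a0=\infty$. This order is unaffected by rescaling $a$ or by an invertible linear change of coordinates.

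The APs are the points of the projective space $\mathbb P^m(\mathbb F_d)$. Their number is $w_m=dN+1$, where $N=(d^m-1)/(d-1)$ is the number of lines through a point. Algorithm 1 specifies their contents.

---

**Algorithm 1** Coded prefetching

1. Compute $f$ as in Proposition 1, and form $F$.
2. For each AP $a$, fix linear coordinates in which $a=(1,0,\dots,0)$.
3. In these coordinates, write $F=\sum_\mu c_\mu x_0^{D-|\mu|}x_1^{\mu_1}\cdots x_m^{\mu_m}$.
4. Store at $a$ the coefficients $c_\mu$ with $|\mu|<s$.

---

Each AP stores at most $b$ linear combinations of chunks. In the coordinates of step 2,

$$
F(a+\xi)=\sum_\mu c_\mu(1+\xi_0)^{D-|\mu|}\xi_1^{\mu_1}\cdots\xi_m^{\mu_m}.
$$

Hence the contents of AP $a$ are all zero exactly when $\operatorname{ord}_aF\ge s$.

*Proposition 2:* Let $z\in\mathbb F_d^m$, and take any projective line through $(1,z)$. The other $d$ points of this line determine all $L$ chunks $W_{z,\mu}$.

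*Proof:* By linearity, it suffices to show that these chunks are zero whenever the contents of the $d$ APs are zero. Choose coordinates in which the line is $x_2=\dots=x_m=0$, and write

$$
F=\sum_\eta F_\eta(x_0,x_1)\,x_2^{\eta_2}\cdots x_m^{\eta_m}.
$$

Each $F_\eta$ is a binary form of degree $D-|\eta|$. At a point $a$ on the line, terms with different $\eta$ contribute different monomials to $F(a+\xi)$. Therefore,

$$
\operatorname{ord}_aF=\min_\eta\big(|\eta|+\operatorname{ord}_aF_\eta\big). \tag{5}
$$

Suppose that $|\eta|\le r-1$. By (5), $F_\eta$ vanishes to order at least $s-|\eta|$ at each of $d$ distinct projective points. By (3),

$$
d(s-|\eta|)>D-|\eta| .
$$

A nonzero binary form cannot have more zeros, counted with multiplicity, than its degree. Hence $F_\eta=0$ for all such $\eta$.

Applying (5) at the remaining point of the line gives $\operatorname{ord}_{(1,z)}F\ge r$. In the original coordinates, $f(z+\xi)=F(1,z+\xi)$ then has no monomial of degree below $r$. Thus, $W_{z,\mu}=0$ for every $\mu$. ∎

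The decoder is linear, so a requested chunk is a sum of $d$ terms, each computable at one AP. Since the route is known, an AP needs to transmit only its own term.

*Theorem 1:* Fix a prime power $d$ and $\theta\in(0,1]$, and let

$$
\gamma_d=\log_d\frac{d^2}{2d-1}.
$$

For every $w\ge d+1$, there is an instance over $\mathbb F_d$ with $w$ APs, all link rates equal to $\theta$, exactly $d$ APs on each route, and $b=w^{O(\log\log w)}$, for which

$$
G\ge\frac{\theta^{d-1}}{e(d+1)}\Big(\frac{w}{2d}\Big)^{\gamma_d}. \tag{6}
$$

For each fixed $\varepsilon>0$, a gain of $\Omega(w^{\gamma_d-\varepsilon})$ is attained with $b$ polynomial in $w$. The routes can be shortest paths in a square street grid. For $d=2$, they can instead be paths in any tree whose leaves carry the $w$ APs.

*Proof:* Take the largest $m$ with $w_m\le w$, and leave the other APs unused. Since $w<w_{m+1}<2d^{m+1}$, we have $d^m>w/(2d)$.

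For every chunk $(z,\mu)$ and every line through $(1,z)$, create one request. Its route consists of the other $d$ points of the line. There are $uN$ requests, and Proposition 2 gives $g(C)\ge\theta^duN$.

The routes that request any one chunk are pairwise disjoint. A plain copy therefore lies on at most one route that requests it. By the union bound, $g(X)\le\theta b w_m$ for every uncoded placement. As $w_m\le(d+1)N$,

$$
G\ge\theta^{d-1}\,\frac{N}{w_m}\,\frac ub\ \ge\ \frac{\theta^{d-1}}{d+1}\,\frac ub. \tag{7}
$$

By (3), $s+l\le\alpha(r+l)(1+m/r)$ for every $l\ge0$. Hence

$$
\frac ub=d^m\prod_{l=0}^{m-1}\frac{r+l}{s+l}\ \ge\ d^{m\gamma_d}\Big(1+\frac mr\Big)^{-m}. \tag{8}
$$

The storage satisfies

$$
b\le\Big(\frac{e(s+m)}m\Big)^m\le\Big(2e\Big(1+\frac rm\Big)\Big)^m .
$$

Taking $r=m^2$ proves (6) with the stated storage. Taking $r=Km$ for a large fixed integer $K$ gives polynomial storage and the exponent $\gamma_d-\log_d(1+1/K)$.

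It remains to draw the routes. In the grid, put AP $k$ at $(k,k)$. To visit APs $k_1<\dots<k_d$, drive east and then north from each to the next. This is a shortest path, and it meets no other AP. In a tree, the path between two leaves contains no other leaf. ∎

The first two exponents are $\gamma_2=\log_2(4/3)>0.415$ and $\gamma_3=\log_3(9/5)>0.535$.

### B. Upper Bound on the Coding Gain

Fix any coded placement. Consider a family of requests in which each $S_i$ determines chunk $j(i)$. In particular, each $S_i$ is nonempty. We call nonnegative weights $y_i$ a *packing* with capacities $\beta_k\ge0$ if

$$
\sum_{i:\ j(i)=j,\ k\in S_i}y_i\le\beta_k\qquad\text{for all } j \text{ and } k. \tag{9}
$$

*Proposition 3:* Every packing satisfies

$$
\sum_iy_i\le\Gamma\, b\sum_k\beta_k, \tag{10}
$$

where $\Gamma=2(d+1)w^{1-1/d}$ if each route has at most $d$ APs, and $\Gamma=31\sqrt w$ in a tree instance. Here $d$ is any positive integer.

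The two cases are proved in Appendices A and B. The proposition lets us turn any code into an uncoded placement.

*Theorem 2:* For all storage sizes and link rates, every tree instance has

$$
G\le31\sqrt w+1 .
$$

Every instance with at most $d$ APs per route has $G\le2(d+1)w^{1-1/d}+1$.

*Proof:* Fix a coded placement, and let $q_i$ be the probability that it serves request $i$. For a fixed link set $T$, let $E_T$ be the set of served requests. If $E_T$ is nonempty, consider the linear program that minimizes $\lambda$ over nonnegative $\lambda$ and $(z_{k,j})_{k\in T}$ subject to

$$
\sum_{k\in S_i\cap T}z_{k,j(i)}\ge1\quad(i\in E_T),\qquad \sum_jz_{k,j}\le\lambda\quad(k\in T). \tag{11}
$$

It is feasible. Its dual maximizes $\sum_iy_i$ over packings of the routes $S_i\cap T$ with $\sum_k\beta_k\le1$.

Removing the APs outside $T$ preserves each of the two classes of instances. Proposition 3 and duality therefore give a solution $z^T$ with $\lambda\le\Gamma b$. We may truncate its entries at 1. Set $z^T_{k,j}=0$ when $k\notin T$ or $E_T$ is empty.

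Now average over $T$, and define

$$
\bar x_{k,j}=\frac{\mathbb E[z^T_{k,j}]}{\theta_k\Gamma},
$$

with $\bar x_{k,j}=0$ if $\theta_k=0$. Then $0\le\bar x_{k,j}\le1$ and $\sum_j\bar x_{k,j}\le b$. By (11),

$$
\sum_{k\in S_i}\theta_k\bar x_{k,j(i)}\ge q_i/\Gamma .
$$

Each row of $\bar x$ is a convex combination of binary vectors with at most $b$ ones. Draw the rows of $X$ independently from these combinations. Request $i$ is then served with probability

$$
1-\prod_{k\in S_i}(1-\theta_k\bar x_{k,j(i)})\ \ge\ 1-e^{-q_i/\Gamma}\ \ge\ \frac{q_i}{\Gamma+1}.
$$

The last step uses $1-e^{-t}\ge t/(1+t)$ and $q_i\le1$. Summing over requests shows that some uncoded placement has value at least $g(C)/(\Gamma+1)$. ∎

### C. Comparison With Simultaneous-Message Protocols

In the generalized addressing problem [7], two players know a table with $n=2^m$ entries indexed by $\mathbb F_2^m$. One player also knows $x$, and the other knows $y$. Each sends one message to a referee who knows $x$ and $y$ but not the table. The referee must output entry $x+y$.

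A protocol for one-bit entries with $\ell$-bit messages gives a prefetching instance with $b=\ell$. Create one AP for each value of $x$ and one for each value of $y$, and let it store the corresponding message. For each pair $(x,y)$, create a request for entry $x+y$. With reliable links, the code serves all $n^2$ requests, whereas an uncoded placement serves at most $2n\ell$. Thus, $G\ge n/(2\ell)$.

This is how the $O(n^{0.73})$ protocol gives the exponent $0.27$. It also shows that replacing the tree bound in Theorem 2 by $o(\sqrt w)$ would improve the $\Omega(\sqrt n)$ communication lower bound of [7] and [8]. In the other direction, our code gives a protocol.

*Corollary 1:* If each entry has $L=\binom{m^2+m-1}{m}$ bits, there is a deterministic linear protocol in which each player sends at most $e\,n^{\log_2(3/2)}L$ bits.

*Proof:* Use Algorithm 1 with $d=2$ and $r=m^2$, taking entry $z$ to be $(W_{z,\mu})_\mu$. The first player sends the contents of AP $(1,x)$. If $y\ne0$, the second sends those of AP $(0,y)$. The third point on their line is $(1,x+y)$, so Proposition 2 applies. If $y=0$, the first message suffices because $s\ge r$. Finally, (8) gives $b\le e(3/2)^mL$. ∎

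This is an amortized result. It does not improve the protocol for one-bit entries.

## V. Performance Evaluation

We evaluate the formulas for $d=2$ and reliable links; no simulation is involved. With $w=2^{m+1}-1$, the first inequality in (7) guarantees a gain of $(w-1)/(2w)$ times $u/b$. The same expression applies to the simplex code, which stores all nonzero sums of $m+1$ chunks and has $u/b=m+1$. For Algorithm 1, the product in (8) shows that $u/b$ tends to $(4/3)^m$ as $r\to\infty$.

**TABLE I. Ratio $u/b$ With Two APs per Route**

| $m$ | $w$ | Simplex code | Algorithm 1, $r\to\infty$ |
|---|---|---|---|
| 4 | 31 | 5 | 3.2 |
| 8 | 511 | 9 | 10.0 |
| 12 | 8191 | 13 | 31.6 |
| 16 | 131071 | 17 | 99.8 |

The construction overtakes the simplex code only at several hundred APs, and only with very large storage. Its requests are also chosen adversarially. The results describe worst-case limits and do not predict the gain on measured traffic.

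## VI. Conclusion

We have bounded how far coding can improve on the optimum of the prefetching problem in [1]. With large storage, the worst-case gain on tree road networks lies between $\Omega(w^{\log_2(4/3)})$ and $O(\sqrt w)$. Two APs per route suffice for the lower bound, and the upper bound allows routes of any length. On a street grid, three APs per route give a larger exponent than any tree can. We have not determined the exact exponent for trees, which lies between $\log_2(4/3)$ and $1/2$.

## Appendix A: Packing Bound for Short Routes

Both cases of Proposition 3 use the following sampling lemma.

*Lemma 1:* Let $Q$ be a random set of APs. For each request in a packing, let $A_i$ be an event of positive probability that implies $S_i\subseteq Q$. Suppose that, for some $M>0$ and every $i$,

$$
\sum_{i':\ j(i')=j(i)}y_{i'}\frac{\Pr(A_i\cap A_{i'})}{\Pr(A_i)\Pr(A_{i'})}\le M. \tag{12}
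$$

Then $\sum_iy_i\le Mb\,\mathbb E|Q|$.

*Proof:* For each chunk $j$, set

$$
\nu_j=\sum_{j(i)=j}y_i,\qquad Z_j=\sum_{j(i)=j}\frac{y_i\mathbf 1_{A_i}}{\Pr(A_i)}.
$$

Then $\mathbb EZ_j=\nu_j$ and $\mathbb EZ_j^2\le M\nu_j$. The Cauchy–Schwarz inequality gives $\Pr(Z_j>0)\ge\nu_j/M$.

If $Z_j>0$, then $Q$ determines chunk $j$. The contents of $Q$ take at most $|\Sigma|^{b|Q|}$ values, so they determine at most $b|Q|$ chunks. Taking expectations proves the lemma. ∎

If all capacities are zero, then all weights are zero, and (10) holds. Otherwise, scale the weights and capacities so that $\sum_k\beta_k=w$. Since routes are nonempty, summing (9) over $k$ gives

$$
\nu_j\le w\qquad\text{for every } j. \tag{13}
$$

Suppose that each route has at most $d$ APs. Put $p=w^{-1/d}$, and include AP $k$ in $Q$ independently with probability

$$
\pi_k=\min\{1,\ p(1+\beta_k)\}\ge p .
$$

Then $\mathbb E|Q|\le2pw$. Let $A_i$ be the event $S_i\subseteq Q$. The ratio in (12) equals $\prod_{k\in S_i\cap S_{i'}}\pi_k^{-1}$.

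If this ratio exceeds 1, the intersection contains an AP $k$ with $\pi_k<1$. The ratio is then at most

$$
\pi_k^{-1}p^{-(d-1)}=\frac{w}{1+\beta_k}.
$$

By (9) and (13), the left side of (12) is at most

$$
w+\sum_{k\in S_i}\frac{w\beta_k}{1+\beta_k}\le(d+1)w .
$$

Lemma 1 now gives $\sum_iy_i\le2(d+1)w^{1-1/d}\,bw$, which is (10). ∎

## Appendix B: Packing Bound for Trees

We use induction on the number $w$ of APs. If $w=0$, the family of requests is empty. Otherwise, normalize the capacities as in Appendix A, so that (13) holds.

Root the tree at a centroid $\rho$, meaning a vertex whose removal leaves at most $w/2$ APs in each component. By induction in these components, the requests whose paths avoid $\rho$ have total weight at most

$$
31\sqrt{w/2}\;bw. \tag{14}
$$

From here on, consider only the requests whose paths contain $\rho$.

Put $p=w^{-1/2}$ and $\pi_\rho=1$. For a vertex $x$ with parent $x^-$, define

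$$
\pi_x=\begin{cases}\min\{\pi_{x^-},\ p(1+\beta_x)\},&\text{if $x$ has an AP},\\ \pi_{x^-},&\text{otherwise.}\end{cases}
$$

These values lie in $[p,1]$ and do not increase away from the root. Keep the edge from $x^-$ to $x$ independently with probability $\pi_x/\pi_{x^-}$. Then $x$ remains connected to $\rho$ with probability $\pi_x$. Let $Q$ be the set of APs connected to $\rho$. We have

$$
\mathbb E|Q|\le1+p\sum_k(1+\beta_k)\le3\sqrt w. \tag{15}
$$

Let $A_i$ be the event that all edges of path $i$ are kept. Fix $i$, and split its path at $\rho$ into two legs, either of which may be trivial. A path $i'$ for the same chunk meets path $i$ in a subpath containing $\rho$. Let $x_1(i')$ and $x_2(i')$ be the ends of this subpath on the two legs. By independence of the edges,

$$
\frac{\Pr(A_i\cap A_{i'})}{\Pr(A_i)\Pr(A_{i'})}
=\frac1{\pi_{x_1(i')}\pi_{x_2(i')}}
\le\frac12\Big(\pi_{x_1(i')}^{-2}+\pi_{x_2(i')}^{-2}\Big). \tag{16}
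$$

Fix a leg $h\in\{1,2\}$ and a number $t\in[p,1)$. We claim that

$$
\sum_{i':\ j(i')=j(i),\ \pi_{x_h(i')}\le t}y_{i'}\le\frac tp. \tag{17}
$$

If no vertex on this leg has value at most $t$, the sum is empty. Otherwise, let $x$ be the first such vertex from $\rho$. The value strictly decreases at $x$, so $x$ has an AP and $p(1+\beta_x)=\pi_x\le t$. Every path in the sum contains $x$. By (9), their total weight is at most $\beta_x\le t/p$, which proves the claim.

For every $\pi\in[p,1]$,

$$
\pi^{-2}=1+\int_p^1 2t^{-3}\,\mathbf 1_{\{\pi\le t\}}\,dt .
$$

Combining this identity with (13) and (17), we obtain

$$
\sum_{i':\ j(i')=j(i)}y_{i'}\,\pi_{x_h(i')}^{-2}
\le w+\frac2p\int_p^1t^{-2}\,dt\le w+\frac2{p^2}=3w .
$$

By (16), condition (12) holds with $M=3w$. Lemma 1 and (15) bound the total weight of the paths through $\rho$ by $9\sqrt w\,bw$. Adding (14) and using $9+31/\sqrt2<31$ completes the induction. ∎
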